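# On the Optimal Error Exponent of Bandit Designs for Change Point Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of locating a jump in the mean response of an ordered set of arms, using a fixed budget of $n$ adaptively chosen observations. The levels on both sides of the jump are unknown. For a jump of size $\Delta$ and a noise level $\sigma$, the best error probability is known to decay with an exponent of order $n\Delta^2/\sigma^2$, but the existing upper and lower bounds have different constants. We prove that the minimax error probability is $\exp(-(1+o(1))\,n\Delta^2/(32\sigma^2))$ whenever the number of candidate locations is at least two and subexponential in $n$. A single deterministic algorithm attains this exponent on all instances, without knowing the baseline, the size or sign of the jump, or the noise level. We also show that any algorithm with this property must divide its budget in the proportions $(1/4,1/2,1/4)$ when the data lie halfway between two adjacent locations.

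## 1 Introduction

Searching for a threshold with noisy answers goes back to the feedback scheme of Horstein (1963) and to the work of Burnashev and Zigangirov (1974). The model has since become standard in learning theory, under the name of noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2023) or monotone thresholding bandit (Cheshire et al., 2021). In these works the learner is given a reference level. One observation, compared with that level, is evidence that the threshold lies to the left or to the right of the queried point.

In many experiments there is no such reference. One knows that the response of a system changes abruptly at some value of a control variable, but not what the response is before or after the change. Hall and Molchanov (2003) and Lan et al. (2009) showed that sequential sampling greatly speeds up the estimation of such a change point. Lazzaro and Pike-Burke (2025a) cast the question as a fixed-budget bandit problem and gave a non-asymptotic analysis. For large budgets, they proved upper and lower bounds on the error probability whose exponents are both of order $n\Delta^2/\sigma^2$, with constants that do not match. Subsequent work treats the fixed-confidence setting, where the number of observations is random (Lazzaro and Pike-Burke, 2025b; Graf and Thuot, 2026). As far as we know, the optimal fixed-budget exponent has remained open.

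Exact fixed-budget exponents are rare once there are more than two possible answers. The general bounds for adaptive testing of several hypotheses do not match (Nitinawarat et al., 2013). For best arm identification, the minimax exponent is described through a limit of multi-stage optimization problems (Komiyama et al., 2022), and the guarantees available on different instances may be incompatible (Degenne, 2023).

Our first contribution is an algorithm, Pairwise Bisection, whose error probability is at most
$$\exp\Big(-(1-\varepsilon)^3\frac{n\Delta^2}{32\sigma^2}+C_\varepsilon\log K\Big),$$
where $K$ is the number of candidate locations. It takes only $n$, $K$ and $\varepsilon$ as inputs. Our second contribution is a lower bound showing that the constant $32$ is optimal, even for a learner who knows $\Delta$ and $\sigma$ and has only two locations to choose from. Finally, we prove that the allocation used by the algorithm on ambiguous data is the only one compatible with this guarantee.

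Section 2 presents the model. Section 3 describes the algorithm and states the two bounds, which Section 4 extends to a continuum of arms and to vector responses. Section 5 discusses the allocation of the budget. The main proofs are in the appendices.

## 2 Change Point Identification as a Bandit Problem

### 2.1 A (Bandit) Model for Change Point Identification

The arms are $0,1,\dots,K$, with $K\ge2$. Arm $x$ has mean
$$f(x)=\mu+\Delta\,\mathbf 1(x\ge k^*).$$
The baseline $\mu\in\mathbb R$, the jump $\Delta\neq0$ and the change point $k^*\in\{1,\dots,K\}$ are all unknown.

At time $t=1,\dots,n$, the learner selects an arm $X_t$ based on past observations and possibly on external randomness, and observes $Y_t=f(X_t)+Z_t$. The noise is conditionally $\sigma$-sub-Gaussian:
$$\mathbb E\big[e^{\lambda Z_t}\mid \text{past},X_t\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$
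An instance is called *Gaussian* if the $Z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. After $n$ observations the learner recommends a location $\hat k_n$, and the goal is to minimize $\mathbb P(\hat k_n\ne k^*)$.

### 2.2 Why Pairs?

Adaptive sampling is needed when $K$ is large. A deterministic static design gives some interior arm at most $n/(K-1)$ observations. Comparing two Gaussian instances that differ only at this arm shows that its worst-case exponent is at most $n\Delta^2/(8(K-1)\sigma^2)$.

A natural adaptive approach is to score each location and recommend the best one. This is correct whenever the true location has a high score and no *two* locations both have high scores. The first property is a concentration statement. We enforce the second for every sequence of observations, by running exponential weights on pairs of locations.

Weights on pairs induce weights on single locations, none of which exceeds $1/2$. Our main observation (Lemma 6) is that for any such weights, there is a design on four arms under which the average score cannot increase, whatever the responses are.

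Several ingredients are borrowed. Dividing the queries between the two ends of a median cell is due to Burnashev and Zigangirov (1974). Online learning was used to design pure exploration algorithms by Degenne et al. (2019), and Komiyama et al. (2022) analyze fixed-budget problems as deterministic games on batch averages. The link between weights on sets of experts and capped weights appears in Warmuth and Kuzmin (2008). Our treatment of the unknown scale is in the spirit of de Rooij et al. (2014) and Cutkosky (2019).

## 3 Pairwise Bisection: an Asymptotically Optimal Algorithm

### 3.1 Algorithm Description

Given $\varepsilon\in(0,1/2]$, set
$$h=\Big\lceil \frac{729\log K}{\varepsilon^2}\Big\rceil,\qquad q=9+\Big\lceil 2\log_2\frac1\varepsilon\Big\rceil,\qquad B=\Big\lceil\frac{2h(q+1)}{\varepsilon}\Big\rceil,\qquad m=\frac nB-4 .$$
The algorithm runs for $B=O(\varepsilon^{-3}\log(1/\varepsilon)\log K)$ rounds.

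For a probability vector $\nu$ on $\{1,2,3,4\}$ and $y,z\in\mathbb R^4$, let
$$\langle y,z\rangle_\nu=\sum_i\nu_iy_iz_i-\Big(\sum_i\nu_iy_i\Big)\Big(\sum_i\nu_iz_i\Big),\qquad \|y\|_\nu^2=\langle y,y\rangle_\nu .$$
This seminorm vanishes on constant vectors, so it does not see the baseline. We also define
$$s_-=(0,1,1,1),\qquad s_0=(0,0,1,1),\qquad s_+=(0,0,0,1).$$
On the four arms $(0,j-1,j,K)$, the step function $x\mapsto\mathbf 1(x\ge k)$ equals $s_-$ if $k<j$, equals $s_0$ if $k=j$, and equals $s_+$ if $k>j$.

> **Algorithm 1: Pairwise Bisection**
>
> **Initialization:** scores $H_1=\dots=H_K=0$ and scale $S=0$.
>
> **For** $b=1,\dots,B$:
>
> 1. *Weights.* Let $T=\varepsilon S/(36\log K)$. Give each unordered pair $\{k,\ell\}$ of distinct locations a probability $\pi_{k\ell}\propto\exp((H_k+H_\ell)/T)$, with $\pi$ uniform if $S=0$. Set $w(k)=\frac12\sum_{\ell\ne k}\pi_{k\ell}$.
>
> 2. *Design.* Let $j$ be the smallest index with $\sum_{k\le j}w(k)\ge1/2$. Set
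> $$w_-=\sum_{k<j}w(k),\qquad w_0=w(j),\qquad w_+=\sum_{k>j}w(k),$$
> $$\tau=\frac{w_--w_+}{w_0},\qquad \nu=\frac14\,(1,\;1+\tau,\;1-\tau,\;1).$$
>
> 3. *Sampling.* For $i=1,\dots,4$, draw $\lceil m\nu_i\rceil$ new observations from the $i$-th arm of the list $(0,j-1,j,K)$, and let $y_i$ be their average. Set $y_i=0$ if $\nu_i=0$.
>
> 4. *Gains.* Let $E=\|y\|_\nu^2$. For each $k$, let $s(k)$ be $s_-$, $s_0$ or $s_+$ according as $k<j$, $k=j$ or $k>j$, and set
> $$g(k)=\frac{\langle y,s(k)\rangle_\nu^2}{\|s(k)\|_\nu^2-1/16}-E .$$
>
> 5. *Update.* If $hE\le S$, add $g(k)$ to $H_k$ for every $k$; the round is then *kept*. Otherwise it is *skipped*. In both cases, add $E$ to $S$.
>
> **Output:** $\hat k_n\in\arg\max_k H_k$.

By the choice of $j$, we have $w_0>0$ and $w_-,w_+\le1/2$. Hence $|\tau|\le1$ and $\nu$ is a probability vector. Each round uses at most $m+4=n/B$ observations, and any remaining budget is spent arbitrarily and ignored. Since $w(k)\propto e^{H_k/T}\sum_{\ell\neq k}e^{H_\ell/T}$, the weights can be computed in $O(K)$ operations per round.

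Because $3/16\le\|s(k)\|_\nu^2\le1/4$, the gain can also be written as
$$g(k)=\max_{d\in\mathbb R}\Big[\frac{d^2}{16}-\|y-d\,s(k)\|_\nu^2\Big].\tag{1}$$
In words, a location gains if some jump $d$ placed there fits the data with a residual smaller than $|d|/4$.

### 3.2 Upper Bound on the Error Probability

The following result is proved in Appendix A.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$ and $n\ge4B/\varepsilon$. On every instance with $\sigma$-sub-Gaussian noise, Pairwise Bisection satisfies*
$$\mathbb P(\hat k_n\ne k^*)\le\exp\Big(-(1-\varepsilon)^3\,\frac{n\Delta^2}{32\sigma^2}+2B\log\frac1\varepsilon\Big).$$

The second term is of the form $C_\varepsilon\log K$ and does not depend on $\mu$, $\Delta$ or $\sigma$. We have not optimized $C_\varepsilon$, which is large, so the theorem improves on earlier bounds in the regime of large budgets.

### 3.3 A Matching Lower Bound

The leading constant cannot be improved. Let $\bar\Phi$ denote the tail function of the standard Gaussian distribution.

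**Theorem 2.** *Fix $\Delta\ne0$ and $\sigma>0$. For every algorithm, even one that depends on $\Delta$ and $\sigma$, one of the two Gaussian instances $(\mu,k^*)=(0,1)$ and $(\mu,k^*)=(\Delta/2,2)$ with jump $\Delta$ satisfies*
$$\mathbb P(\hat k_n\ne k^*)\ge\bar\Phi\Big(\frac{|\Delta|\sqrt n}{4\sigma}\Big).$$

The proof is in Appendix B. Together, the two theorems determine the exponent.

**Corollary 3.** *Let $K_n\ge2$ satisfy $\log K_n=o(n)$. For all $\Delta\neq0$ and $\sigma>0$,*
$$\lim_{n\to\infty}-\frac1n\log\ \inf_{\text{algorithms}}\ \sup_{\mu,\,k^*}\ \mathbb P(\hat k_n\ne k^*)=\frac{\Delta^2}{32\sigma^2}.$$
*This holds for Gaussian noise, and also if the supremum includes all $\sigma$-sub-Gaussian noises. Pairwise Bisection with $\varepsilon_n=(\log K_n/n)^{1/5}$ attains the limit for all $\Delta$ and $\sigma$ simultaneously.*

*Proof.* We have $\varepsilon_n\to0$ and $B=O(n\varepsilon_n^2\log(1/\varepsilon_n))$. Thus $B/\varepsilon_n$ and $B\log(1/\varepsilon_n)$ are both $o(n)$, and Theorem 1 gives one inequality. The other follows from Theorem 2, since $\log\bar\Phi(x)\sim-x^2/2$. ∎

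So the exponent is the same for two candidate locations as for subexponentially many. This contrasts with search through a known binary symmetric channel, where the optimal exponent for many hypotheses is strictly smaller than for two (Berlekamp, 1964).

## 4 Extensions to Other Change Point Models

### 4.1 A Continuum of Arms

In the formulation of Lazzaro and Pike-Burke (2025a), the arms form the interval $[0,1]$. Up to an endpoint convention, the mean is $f(x)=\mu+\Delta\mathbf 1(x\ge x^*)$ with $x^*\in(0,1]$. An estimate $\hat x_n$ is wrong if $|\hat x_n-x^*|>\eta$.

**Corollary 4.** *If $\eta_n<1/2$ and $\log(1/\eta_n)=o(n)$, the minimax error probability at precision $\eta_n$ is $\exp(-(1+o(1))\,n\Delta^2/(32\sigma^2))$. It is attained without knowledge of $\mu$, $\Delta$ or $\sigma$.*

*Proof.* Run Pairwise Bisection on the grid $\{0,1/K,\dots,1\}$ with $K=\lceil1/(2\eta_n)\rceil$, and return $(\hat k_n-1/2)/K$. The change point on the grid is $\lceil Kx^*\rceil$, and identifying it gives an error of at most $1/(2K)\le\eta_n$. For the lower bound, the proof of Theorem 2 applies unchanged to two change points more than $2\eta_n$ apart. ∎

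### 4.2 Vector Responses

Suppose that $\mu$, $\Delta$ and $Z_t$ belong to $\mathbb R^p$, and that every unit projection of $Z_t$ is conditionally $\sigma$-sub-Gaussian. In Step 4, sum $E$ and $g(k)$ over the $p$ coordinates.

Lemma 6 below applies to each coordinate. Lemmas 7 and 8 then hold with squared seminorms summed over coordinates and with $|\Delta|$ the Euclidean norm. The only other change is that $\varepsilon^{-1/2}$ becomes $\varepsilon^{-p/2}$ in (3). Theorem 1 therefore holds with $2pB\log(1/\varepsilon)$ as its second term. For fixed $p$, an unknown direction of the jump does not affect the exponent.

## 5 Revisiting the Calibration versus Search Trade-off

Pairwise Bisection spends half of its budget on the two extreme arms, although their position relative to the change point is known. One may wonder whether a short pilot phase could estimate the two levels and leave almost all observations for the search. The next result, proved in Appendix C, shows that on ambiguous data there is no freedom in how the budget is divided.

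Fix $K\ge2$ and an interior arm $j\in\{1,\dots,K-1\}$. Let $r(x)=\operatorname{sign}(x-j)$. This mean function lies halfway between a step at $j$ and a step at $j+1$. Let $V_n\in\mathbb R^3$ contain the fractions of the budget spent to the left of $j$, at $j$, and to the right of $j$.

**Theorem 5.** *Fix $\sigma>0$. Consider a sequence of algorithms such that, on every Gaussian instance,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(\hat k_n\ne k^*)\le-\frac{\Delta^2}{32\sigma^2}.$$
*If these algorithms are run on Gaussian arms with means $r$, then $V_n\to(1/4,1/2,1/4)$ in probability.*

The function $r$ is not an instance of the model, but it describes the atypical data that cause errors. On such data, a learner who knew the two levels would only gain from sampling the disputed arm $j$. Without that knowledge, half of the observations must serve as references, in equal numbers on the two sides.

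## 6 Conclusion

We determined the minimax error exponent of fixed-budget change point identification with unknown levels. It equals $\Delta^2/(32\sigma^2)$, and one algorithm attains it for all baselines, jumps and noise levels. For any fixed $\varepsilon$, the algorithm comes within a factor $(1-\varepsilon)^3$ of this exponent using $O(\log K)$ rounds of adaptivity.

Two questions remain. When the precision is exponentially small in $n$, our bounds no longer match, and the exact trade-off between precision and error probability is unknown. The exact fixed-budget exponent for several change points is also open.

## Appendix A. Analysis of Pairwise Bisection: Proof of Theorem 1

We write $\nu_b$, $y_b$, $E_b$ and $g_b$ for the quantities computed in round $b$. The scale and the scores at the end of that round are $S_b$ and $H_k(b)$.

The proof rests on three deterministic lemmas, proved at the end of this appendix. The first concerns a single round.

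**Lemma 6.** *In every round, and for every $y\in\mathbb R^4$, we have $\sum_kw(k)g(k)\le0$. Moreover, $-E\le g(k)\le E/2$ for all $k$.*

The second shows that two locations cannot both finish with large scores.

**Lemma 7.** *For every sequence of observations and all $k\ne\ell$,*
$$H_k(B)+H_\ell(B)\le\varepsilon S_B/9 .$$

Let $N_{b,i}=\lceil m\nu_{b,i}\rceil$. Let $\xi_{b,i}$ be the average noise in the corresponding observations, with $\xi_{b,i}=0$ if $N_{b,i}=0$. Define $e_b=\|\xi_b\|_{\nu_b}$. Since the seminorm ignores constants and coordinates of zero weight,
$$e_b=\|y_b-\Delta\,s(k^*)\|_{\nu_b},\tag{2}$$
where $s(k^*)$ is the step vector of the true location in round $b$. The third lemma shows that an error requires a large total noise.

**Lemma 8.** *If $\sum_{b=1}^Be_b^2\le(1-\varepsilon)B\Delta^2/16$, then $\hat k_n=k^*$.*

It remains to bound the probability that this condition fails. Let
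$$W_{b,i}=\frac{\sqrt{N_{b,i}}\;\xi_{b,i}}{\sigma},\qquad R=\sum_{b=1}^B\sum_{i=1}^4W_{b,i}^2 .$$
The number $N_{b,i}$ is determined before the corresponding observations are drawn. Conditionally on everything that precedes them, $W_{b,i}$ is therefore $1$-sub-Gaussian. If $G$ is an independent standard Gaussian variable, then under the same conditioning,
$$\mathbb E\,e^{(1-\varepsilon)W_{b,i}^2/2}=\mathbb E\,e^{\sqrt{1-\varepsilon}\,G\,W_{b,i}}\le\mathbb E\,e^{(1-\varepsilon)G^2/2}=\varepsilon^{-1/2}.\tag{3}$$
Applying (3) to the $4B$ groups of observations in turn gives $\mathbb E\,e^{(1-\varepsilon)R/2}\le\varepsilon^{-2B}$.

A variance is at most a second moment, so $me_b^2\le\sum_iN_{b,i}\xi_{b,i}^2$. Also, $mB=n-4B\ge(1-\varepsilon)n$. By Lemma 8, an error implies
$$R\ge\frac m{\sigma^2}\sum_be_b^2>(1-\varepsilon)^2\frac{n\Delta^2}{16\sigma^2}.$$
Markov's inequality now yields
$$\mathbb P(\hat k_n\ne k^*)\le\varepsilon^{-2B}\exp\Big(-(1-\varepsilon)^3\frac{n\Delta^2}{32\sigma^2}\Big).\qquad∎$$

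**Proof of Lemma 6.** For $a,c\in\{-,0,+\}$, let $C_{ac}=\langle s_a,s_c\rangle_\nu$. Under $\nu$, the vectors $s_-,s_0,s_+$ have means $3/4$, $(2-\tau)/4$ and $1/4$. This gives
$$16\,C=\begin{pmatrix}3&2-\tau&1\\2-\tau&4-\tau^2&2+\tau\\1&2+\tau&3\end{pmatrix}.$$
All entries are positive, and $3/16\le C_{aa}\le1/4$. The bounds on $g(k)$ follow from $0\le\langle y,s_a\rangle_\nu^2\le C_{aa}E$ and $C_{aa}/(C_{aa}-1/16)\le3/2$.

We claim that
$$C_{aa}-\sum_cw_cC_{ac}\ge\frac1{16}\qquad\text{for each }a\in\{-,0,+\}.\tag{4}$$
Sixteen times the left-hand side equals $16\sum_cw_c(C_{aa}-C_{ac})$. We evaluate it using $\tau w_0=w_--w_+$.

*Case 1: $a=-$.* It equals $(1+\tau)w_0+2w_+=w_-+w_0+w_+=1$.

*Case 2: $a=+$.* It equals $(1-\tau)w_0+2w_-=1$.

*Case 3: $a=0$.* It equals
$$w_-(2+\tau-\tau^2)+w_+(2-\tau-\tau^2)=(1-w_0)(2-\tau^2)+\tau^2w_0=1+(1-2w_0)(1-\tau^2).$$
This is at least $1$, because $|\tau|\le 1$ and $w_0=\frac12\sum_{\ell\ne j}\pi_{j\ell}\le\frac12$. The claim is proved.

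Now take any real numbers $d_-,d_0,d_+$. The function $y\mapsto\sum_aw_a\|y-d_as_a\|_\nu^2$ is minimized at $y=\sum_aw_ad_as_a$. Therefore
$$\begin{aligned}\sum_aw_a\|y-d_as_a\|_\nu^2&\ge\sum_aw_ad_a^2C_{aa}-\sum_{a,c}w_aw_cd_ad_cC_{ac}\\&\ge\sum_aw_ad_a^2\Big(C_{aa}-\sum_cw_cC_{ac}\Big)\\&\ge\frac1{16}\sum_aw_ad_a^2 .\end{aligned}$$
The second line uses $C_{ac}\ge0$ and $d_ad_c\le(d_a^2+d_c^2)/2$, as in the Schur test. The third uses (4). Choosing each $d_a$ to attain the maximum in (1) gives $\sum_kw(k)g(k)\le0$. ∎

**Proof of Lemma 7.** For $T>0$ and $H\in\mathbb R^K$, define
$$F(T,H)=T\log\Bigg(\binom K2^{-1}\sum_{k<\ell}e^{(H_k+H_\ell)/T}\Bigg).$$
By the power mean inequality, $F$ is non-increasing in $T$. Let $T_b=\varepsilon S_b/(36\log K)$. Set $F_b=F(T_b,H(b))$ if $S_b>0$, and $F_b=0$ otherwise. We show that
$$F_b\le F_{b-1}+\varepsilon E_b/18.\tag{5}$$

*Case 1: $S_{b-1}=0$.* Every round kept up to and including round $b$ has $E=0$, and hence zero gains. So $H(b)=0$ and $F_b=F_{b-1}=0$.

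*Case 2: $S_{b-1}>0$ and round $b$ is skipped.* The scores are unchanged and $T_b\ge T_{b-1}$, so $F_b\le F_{b-1}$.

*Case 3: $S_{b-1}>0$ and round $b$ is kept.* With $\pi$ the distribution on pairs used in this round,
$$F_b\le F(T_{b-1},H(b))=F_{b-1}+T_{b-1}\log\sum_{k<\ell}\pi_{k\ell}\,e^{(g_b(k)+g_b(\ell))/T_{b-1}}.$$
By Lemma 6, the variable $g_b(k)+g_b(\ell)$ lies in $[-2E_b,E_b]$, and its mean under $\pi$ is $2\sum_kw(k)g_b(k)\le0$. Hoeffding's lemma and the inequality $E_b\le S_{b-1}/h$ give
$$F_b-F_{b-1}\le\frac{9E_b^2}{8T_{b-1}}\le\frac{81\log K}{2\varepsilon h}\,E_b\le\frac{\varepsilon E_b}{18}.$$

This proves (5), and summing over rounds gives $F_B\le\varepsilon S_B/18$. If $S_B=0$, all scores vanish and the lemma holds. Otherwise,
$$H_k(B)+H_\ell(B)\le F_B+T_B\log\binom K2\le\frac{\varepsilon S_B}{18}+\frac{\varepsilon S_B}{18}.\qquad∎$$

**Proof of Lemma 8.** Let $U=B\Delta^2/16$, so that the hypothesis reads $\sum_be_b^2\le(1-\varepsilon)U$.

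*Step 1: bounding the scale.* By (2) and $\|s(k^*)\|_{\nu_b}\le1/2$, we have $\sqrt{E_b}\le|\Delta|/2+e_b$. Minkowski's inequality gives $\sqrt{S_B}\le2\sqrt U+\sqrt U$, so $S_B\le9U$. Lemma 7 then implies
$$H_{k^*}(B)+H_k(B)\le\varepsilon U\qquad\text{for all }k\ne k^*.\tag{6}$$

*Step 2: counting skipped rounds.* Call round $b$ *quiet* if $e_b\le|\Delta|/4$. Since $\|s(k^*)\|_{\nu_b}\ge\sqrt3/4$, a quiet round satisfies
$$E_b\ge(\sqrt3-1)^2\Delta^2/16\ge\Delta^2/32 .$$
Let $D$ be the number of rounds that are both quiet and skipped. We show that $D<h(q+1)$.

Suppose not. After the first $h$ such rounds, the scale is at least $h\Delta^2/32$. Each of the next $hq$ such rounds multiplies it by at least $1+1/h$, by the rule for skipping. Since the scale never decreases and $(1+1/h)^h\ge2$,
$$2^qh\,\Delta^2/32\le S_B\le9U,\qquad\text{that is,}\qquad2^qh\le18B .$$
On the other hand, $q\le10+2/\varepsilon\le7/\varepsilon$, so $B\le h(2q+3)/\varepsilon\le16h/\varepsilon^2$. Hence
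$$18B\le288h/\varepsilon^2<512h/\varepsilon^2\le2^qh,$$
a contradiction. We conclude that $D<h(q+1)\le\varepsilon B/2$.

*Step 3: the score of the true location.* Taking $d=\Delta$ in (1) and using (2) gives $g_b(k^*)\ge\Delta^2/16-e_b^2$. This lower bound is negative in rounds that are not quiet, and it is at most $\Delta^2/16$ in quiet rounds. Therefore
$$H_{k^*}(B)\ge\sum_{b\text{ kept}}\Big(\frac{\Delta^2}{16}-e_b^2\Big)\ge\sum_{b=1}^B\Big(\frac{\Delta^2}{16}-e_b^2\Big)-\frac{D\Delta^2}{16}>\varepsilon U-\frac{\varepsilon U}2=\frac{\varepsilon U}2 .$$
By (6), every other location has a score below $\varepsilon U/2$. Hence $\hat k_n=k^*$. ∎

## Appendix B. Lower Bound on the Error Probability: Proof of Theorem 2

The two instances have mean functions
$$f=(0,\ \Delta,\ \Delta,\ \dots,\ \Delta),\qquad f'=\Big(\frac\Delta2,\ \frac\Delta2,\ \frac{3\Delta}2,\ \dots,\ \frac{3\Delta}2\Big).$$
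They differ by $\pm\Delta/2$ at every arm. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of the experiment, including the randomness of the algorithm. Under $\mathbb P$,
$$\Lambda:=\log\frac{d\mathbb P}{d\mathbb P'}=\frac{n\Delta^2}{8\sigma^2}+\frac1{\sigma^2}\sum_{t=1}^n\big(f(X_t)-f'(X_t)\big)Z_t .$$
Conditionally on the past, each summand has law $\mathcal N(0,\Delta^2\sigma^2/4)$, whichever arm is selected. So with $v=n\Delta^2/(4\sigma^2)$, we have $\Lambda\sim\mathcal N(v/2,v)$ under $\mathbb P$. In the same way, $\Lambda\sim\mathcal N(-v/2,v)$ under $\mathbb P'$.

No recommendation is correct on both instances. By the Neyman–Pearson lemma, the two error probabilities therefore sum to at least
$$\mathbb P(\Lambda\le0)+\mathbb P'(\Lambda>0)=2\bar\Phi(\sqrt v/2)=2\bar\Phi\Big(\frac{|\Delta|\sqrt n}{4\sigma}\Big).\qquad∎$$

## Appendix C. The Optimal Allocation: Proof of Theorem 5

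We identify functions that are constant on $\{x<j\}$, $\{j\}$ and $\{x>j\}$ with vectors in $\mathbb R^3$, so that $r=(-1,0,1)$. Let $\mathbb P_f$ be the law of the experiment with means $f$ and Gaussian noise.

Suppose that the conclusion fails. By compactness, along some subsequence the law of $V_n$ under $\mathbb P_r$ converges weakly to a law whose support contains a probability vector $v\ne(1/4,1/2,1/4)$.

**Two alternative instances.** Consider the set
$$\mathcal C=\Big\{z\in\mathbb R^3:\ \sum_iv_iz_i^2<\frac{(z_1-2z_2+z_3)^2}{16}\Big\}.$$
It is open and invariant under multiplication by nonzero scalars. It is also nonempty:

- If some $v_i$ is zero, it contains the $i$-th basis vector.
- Otherwise, let $A=1/v_1+4/v_2+1/v_3$. The Cauchy–Schwarz inequality gives $A\ge16$, with equality only at $(1/4,1/2,1/4)$. Thus $A<A^2/16$, which says that $(1/v_1,-2/v_2,1/v_3)\in\mathcal C$.

By perturbing and rescaling an element of $\mathcal C$, we obtain $z^{(j)},z^{(j+1)}\in\mathcal C$ such that
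$$z^{(j)}_2-z^{(j)}_3=1,\qquad z^{(j+1)}_1-z^{(j+1)}_2=1 .$$
For $k\in\{j,j+1\}$, the function $f_k=r+z^{(k)}$ is then an instance with change point $k$. Its jump satisfies $|\Delta_k|=|z^{(k)}_1-2z^{(k)}_2+z^{(k)}_3|>0$. By continuity, there are a constant $c<1$ and an open neighborhood $O$ of $v$ such that
$$\sum_iv_i'\,\big(z_i^{(k)}\big)^2\le c\,\frac{\Delta_k^2}{16}\qquad\text{for all }v'\in O\text{ and }k\in\{j,j+1\}.$$

**Change of measure.** By the portmanteau theorem, $\limsup_n\mathbb P_r(V_n\in O)>0$. The recommendation always differs from at least one of $j$ and $j+1$. So for some $k\in\{j,j+1\}$, the events $A_n=\{V_n\in O,\ \hat k_n\ne k\}$ satisfy $\limsup_n\mathbb P_r(A_n)>0$.

Under $\mathbb P_r$,
$$\log\frac{d\mathbb P_{f_k}}{d\mathbb P_r}=M_n-\frac n{2\sigma^2}\sum_iV_{n,i}\big(z_i^{(k)}\big)^2,\qquad M_n=\frac1{\sigma^2}\sum_{t=1}^nz^{(k)}(X_t)Z_t .$$
The martingale sum $M_n$ has mean zero and variance $O(n)$, so $\mathbb P_r(M_n<-n^{2/3})\to0$. It follows that
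$$\mathbb P_{f_k}(\hat k_n\ne k)\ge\exp\Big(-c\,\frac{n\Delta_k^2}{32\sigma^2}-n^{2/3}\Big)\big(\mathbb P_r(A_n)-o(1)\big).$$
Since $c<1$, this contradicts the assumed guarantee on the instance $f_k$. ∎
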